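\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Bounds for Cost-Vector Local Search\\ for Facility Location under Symmetric Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Consider opening $k$ facilities, from a given set of candidates in a metric space, to minimize a norm of the vector of client connection costs. Gupta and Tangwongsan showed that for the $\ell_p$-norm, swap-based local search has locality gap $\Theta(p)$. We ask what can be gained by guiding the search with another function of the cost vector. This potential is arbitrary, and may be chosen knowing the sorted optimal cost vector.

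\medskip\noindent For the $\ell_p$-norm and any fixed swap size, every such choice of potentials has locality gap at least the positive root of $2\alpha^p=1+(\alpha+2)^p$. This is exactly the limit of the Gupta--Tangwongsan guarantee as the swap size grows: $3$ for $k$-median, and $25$ for the squared $k$-means cost. We also determine the best locality gap, up to an absolute constant, for \emph{every} monotone symmetric norm that depends only on the distribution of the costs. For any fixed swap size it is $\Theta(p)$, where $p$ is the least integer such that padding a vector with zeros to $2^p$ times its length always at least halves its norm. It is unbounded if there is no such integer. Single swaps attain the upper bound, and give $O(\log n)$ for every monotone symmetric norm on $n$ clients. For $k$-center with a given candidate set this is optimal, even with swaps of size $n^{c}$ for a small constant $c>0$.
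\end{abstract}

\section{Introduction}

Local search is one of the simplest ways to choose $k$ facilities in a metric space: keep exchanging up to $t$ open facilities for closed ones while the cost goes down. Arya et al.~\cite{AGKMMP} showed that its \emph{locality gap} for $k$-median, the worst ratio of a local optimum to the global optimum, is $3+2/t$. Gupta and Tangwongsan~\cite{GT} simplified the proof and extended it to the $\ell_p$-norm of the connection costs. Their guarantee is $O(p)$, and as $t$ grows their analysis gives a bound tending to the unique positive root $\alpha_p$ of
\begin{equation}\label{eq:alpha}
2\alpha^p=1+(\alpha+2)^p .
\end{equation}
Here $\alpha_1=3$, $\alpha_2=5$, and $\alpha_p\sim 2p/\ln 2$. They also gave a single-swap example with gap $2p$.

Their treatment of $k$-center suggests a way around such examples. There they measure the solution by the $\ell_\infty$-norm but guide the search by the $\ell_{\log n}$-norm, and obtain an $O(\log n)$-approximation. Would a better guide give a constant? Would it remove the factor $p$ for the $\ell_p$-norm, or at least improve $\alpha_p$? And what takes the place of $p$ for other norms?

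We answer these questions for all guides that are functions of the vector of connection costs. We call such a function a \emph{potential}. It need not be monotone, symmetric, continuous or efficiently computable, and it may be chosen knowing the sorted optimal cost vector. Facilities come from a given candidate set. In this model, made precise in Section~\ref{sec:model}, we prove the following.

\begin{itemize}
\item For the $\ell_p$-norm and any fixed $t$, no choice of potentials has locality gap below $\alpha_p$ (Theorem~\ref{thm:lp}). So the limiting constant of~\cite{GT} is optimal, for every $p\ge1$, among all algorithms of this kind.

\item Take any monotone symmetric norm that depends only on the distribution of the costs. Its \emph{index} is the least integer $p$ such that padding any vector with zeros to $2^p$ times its length at least halves its norm. For every fixed $t$, the best locality gap lies between $p/4$ and $O(p)$, and is unbounded if the index is infinite (Theorem~\ref{thm:index}). For example, it is $\Theta(\log(2/\beta))$ for the average cost of the worst $\beta$ fraction of the clients.

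\item For every monotone symmetric norm on $\R^n$, some potential has single-swap locality gap $O(\log n)$ (Theorem~\ref{thm:upper}). For $k$-center with a given candidate set, every choice of potentials has gap $\Omega(\log n)$, even for $t=n^c$, where $c>0$ is a small constant (Theorem~\ref{thm:center}).
\end{itemize}

\paragraph{Technical Ideas.}
For the lower bounds we never examine the potential. We find a finite set of expensive cost vectors with the following property: each of them occurs in some instance where every swap leads back into the set. All these instances have the same sorted optimal cost vector. Whichever member of the set minimizes the potential is then a bad local optimum.

For the upper bound, a general norm requires us to control the costs at all distance scales at once. Adding up one term per scale loses the number of scales, and the usual analysis of a soft maximum loses its logarithm. We avoid both losses by observing that closing a facility does its damage mainly at one scale, given by the distance to the next open facility. Our potential lets each scale pass load to its neighbors at a fixed exchange rate. The analysis then counts facilities instead of summing inequalities: an expensive local optimum would have fewer facilities that are safe to close than the nearest-facility map of~\cite{GT} guarantees.

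\subsection{A Note on the Model}\label{sec:model}

An instance is a finite metric space with $n$ clients, a set of candidate facilities, and an integer $k$. The \emph{cost vector} of a set $F$ of $k$ facilities is $d(F)=(d(j,F))_{j=1}^n$. Its \emph{profile} is this vector sorted in non-increasing order.

A \emph{symmetric objective} $\nm{\cdot}$ consists of a monotone, permutation-invariant norm on each $\R^n$, such that repeating every coordinate equally often does not change the value. An example is the normalized $\ell_p$-norm $(\frac1n\sum_j |x_j|^p)^{1/p}$; normalizing does not affect approximation ratios. The \emph{index} is the least integer $p\ge1$ such that
\[
\nm{(x_1,\dots,x_n,\underbrace{0,\dots,0}_{(2^p-1)n})}\le\tfrac12\nm{x}
\qquad\text{for all $n$ and all $x\in\R^n_+$},
\]
or $\infty$ if there is none. The $\ell_p$-norm has index $\lceil p\rceil$.

Given $\Psi:\R_+^n\to\R$, a solution $F$ is a \emph{$t$-swap local optimum} if no solution $F'$ with $|F\setminus F'|\le t$ has $\Psi(d(F'))<\Psi(d(F))$. A \emph{rule} chooses $\Psi$ from $n$, $k$, $t$ and the profile of an optimal solution $F^*$. Its locality gap is the supremum of $\nm{d(F)}/\nm{d(F^*)}$ over instances with positive optimum, optimal solutions $F^*$, and local optima $F$. We write $\gap_t$ for the infimum of this quantity over all rules.

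Knowing the optimal profile only strengthens the lower bounds. The upper bound needs just an upper estimate of it, and enumerating such estimates is standard~\cite{AS,CS19}. The lower bounds concern one search with one potential. They do not cover taking the best of many searches, or potentials that see more than the cost vector. We study only the quality of local optima, and make no claims about the time needed to reach one.

\subsection{Other Related Work}

\textbf{Locality gaps.} For search guided by the objective itself, bad examples were given for $k$-median in~\cite{AGKMMP}, for Euclidean $k$-means by Kanungo et al.~\cite{KMNPSW}, and for $\ell_p$-norms in~\cite{GT}. Our instances use the mechanism familiar from these examples: a displaced client must travel through its optimal facility to reach another open one. What we add is a way to adapt the instance to an unknown potential.

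\textbf{Non-oblivious search.} Guiding the search by a modified objective goes back to Alimonti~\cite{Ali} and Khanna et al.~\cite{KMSV}. For $k$-median, Cohen-Addad et al.~\cite{CGHOS} obtained the factor $2.836+\eps$, against solutions with a constant number fewer facilities, using each client's distances to its two nearest facilities. They also proved a lower bound of $2$ for their two-parameter family of potentials. Theorem~\ref{thm:lp} shows that nearest distances alone cannot give a locality gap below $3$.

\textbf{Symmetric norms.} The closest precedent for our upper bound is the $O(\log n)$-approximation of Aouad and Segev~\cite{AS} for ordered $k$-median. They guess information about the optimal costs and run local search on a smoothed surrogate. We obtain this locality gap for all monotone symmetric norms, and replace $\log n$ by the index when that is smaller. LP-based methods give constant factors for ordered $k$-median~\cite{BSS,CS18} and, given a suitable oracle, for all monotone symmetric norms~\cite{CS19}. Our lower bounds therefore separate this form of local search from those methods.

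\textbf{Tools.} Kesselheim, Molinaro and Singla~\cite{KMS} approximate symmetric norms by smoothing thresholds into functions of polynomial growth, and our function $G$ below plays a similar role. The index is an elementary variant of the upper Boyd index of a rearrangement-invariant space. Our choice of scales and our minimum over decompositions are modeled on real interpolation; see~\cite{BS} for both subjects.

\subsection{Organization of the Paper}

Section~\ref{sec:upper} constructs the potential and proves the upper bound. Section~\ref{sec:lower} gives a general condition under which every potential has a bad local optimum. These two sections are independent. Section~\ref{sec:tight} applies the condition to $\ell_p$-norms, to general symmetric objectives, and to $k$-center.

\section{A Potential for Every Symmetric Norm}\label{sec:upper}

Fix an integer $q\ge2$ and a nonzero, non-increasing vector $o\in\R^n_+$. We define a permutation-invariant potential from $q$ and $o$ alone, and analyze it on instances in which some solution has profile at most $o$. Let $C_0$ be a sufficiently large absolute constant, and let $R$ be the power of two with $C_0q\le R<2C_0q$. Logarithms are base $2$.

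\subsection{The Potential}

Put $\theta=18R\,o$ and
\[
G(r)=\sum_j\theta_j\min\{1,(\theta_j/r)^q\}\quad(r>0),\qquad G(0)=\sum_j\theta_j .
\]
This function is positive, continuous and non-increasing, and it tends to $0$. Moreover,
\begin{equation}\label{eq:G}
G(r)\le c^q\,G(cr)\quad\text{for }c\ge1,\qquad\qquad \sum_{j:\,\theta_j\ge r}\theta_j\le G(r).
\end{equation}
Set $r_i=0$ for $i\le0$. For $i\ge0$, let $r_{i+1}$ be the least $r\ge Rr_i$ with $G(r)\le G(r_i)/R$. By continuity, at least one of these two inequalities is tight at $r_{i+1}$. The \emph{scales} $W_i=[r_i,r_{i+1})$, for $i\ge0$, partition $\R_+$. For an interval $I$ and a vector $x\in\R^n_+$, define
\[
\mu_i(I)=\int_{I\cap W_i}\frac{dr}{G(r)},\qquad X_i(x)=\sum_j\mu_i([0,x_j]).
\]
We call $X_i(x)$ the \emph{load} at scale $i$. Only finitely many loads are nonzero.

The loads are stored in \emph{accounts} $s=0,1,2,\dots$. A non-negative sequence $z$ has \emph{weight} $|z|_s=\sum_i4^{|i-s|}z_i$ in account $s$. For a finitely supported sequence $X\ge0$, let
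\[
\Gamma(X)=\min\Big\{\sup_s|z^s|_s\;:\;X=\sum_{s\ge0}z^s,\ z^s\ge0\Big\},
\qquad\text{and define}\qquad \Psi(x)=\Gamma(X(x)).
\]
A decomposition of value $\Lambda$ has $z^s_i\le4^{-|i-s|}\Lambda$. Hence the minimum is attained, by a diagonal argument and dominated convergence, and $X_i\le2\Gamma(X)$ for every $i$. The function $\Gamma$ is monotone.

\begin{fact}\label{fact:tail}
For all $x\in\R^n_+$ and $r\ge0$, we have $\sum_j(x_j-r)^+\le5\,\Psi(x)\,G(r)$.
\end{fact}
\begin{proof}
Let $r\in W_i$. Splitting the intervals $[r,x_j]$ among the scales bounds the sum by
\[
X_i(x)G(r)+\sum_{m>i}X_m(x)G(r_m)\le2\Psi(x)G(r)\,(1+1+R^{-1}+R^{-2}+\cdots).\qedhere
\]
\end{proof}

\subsection{A Relay Lemma}

The next lemma finds, for each account, a heavily loaded scale at which any saving can be relayed to that account. The saving grows geometrically on the way. We write $\one_i$ for the $i$-th unit vector.

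\begin{lemma}[Relay Lemma]\label{lem:relay}
Let $\Lambda=\Gamma(X)>0$. There is a map $s\mapsto i(s)$, with $i(i(s))=i(s)$ and $X_{i(s)}\ge\Lambda/3$, that has the following property. If $0\le g\le X_{i(s)}$, and $c\ge0$ is finitely supported with
\[
|c|_s<\min\{\Lambda/3,\ 4^{|s-i(s)|}g\},
\]
then $\Gamma(X-g\one_{i(s)}+c)<\Lambda$.
\end{lemma}
\begin{proof}
Suppose a decomposition of some $Y$ has all weights at most $\Lambda$, and one weight strictly smaller. Then $\Gamma(Y)<\Lambda$: multiply every account by $1-\gamma$ for a small $\gamma>0$, and add $\gamma Y$ to the account with room. In particular, in an optimal decomposition $(z^s)$ of $X$ every account has weight exactly $\Lambda$.

Split $z^s$ into its left part (coordinates $i<s$), its own coordinate, and its right part. Call $s$ a \emph{peak} if $z^s_s\ge\Lambda/3$. Otherwise choose a side whose part has weight at least $\Lambda/3$, and let $s$ point to its neighbor on that side. Moving any portion of this part to that neighbor divides the weight of the portion by $4$.

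Two accounts cannot point to each other. If they did, exchanging the chosen parts would remove at least $\Lambda/3$ from each and add at most $\Lambda/4$. Account $0$ cannot point left, and accounts beyond the support of $X$ cannot point right. So the pointers from $s$ lead in one direction to a peak, which we call $i(s)$.

Delete $\min\{g,\Lambda/3\}$ from the own coordinate of account $i(s)$, creating that much room. Now walk from $i(s)$ back to $s$. If the current account has room $\sigma$, move into it a portion of the chosen part of the next account, of weight $\min\{\Lambda/3,4\sigma\}$ there. This fits, and the next account now has room $\min\{\Lambda/3,4\sigma\}$. At the end, account $s$ has room $\min\{\Lambda/3,4^{|s-i(s)|}g\}$, so it can take $c$ and still have room. The first paragraph and the monotonicity of $\Gamma$ finish the proof.
\end{proof}

\subsection{The Test Swaps}

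Let $F^*$ be a solution with profile at most $o$, and let $F$ be a single-swap local optimum of $\Psi$. Write $O_j=d(j,F^*)$ and $A_j=d(j,F)$, and number the clients so that $O_j\le o_j$. Assign each client $j$ to a nearest facility in each solution, and let $\varphi^*(j)$ be the one in $F^*$. Let $N(f)$ and $N^*(f^*)$ be the sets of clients assigned to $f\in F$ and $f^*\in F^*$.

Following~\cite{GT}, let $\eta(f^*)$ be a facility of $F$ nearest to $f^*\in F^*$, and put $D(f^*)=d(f^*,F)$. The triangle inequality gives $|D(\varphi^*(j))-A_j|\le O_j$, and hence their projection lemma, $d(j,\eta(\varphi^*(j)))\le A_j+2O_j$. For $f\in F$ let $\delta_f=d(f,F-f)$, with $\delta_f=\infty$ if $k=1$. Then
\begin{equation}\label{eq:proj}
j\in N(f),\ \ \eta(\varphi^*(j))\ne f\quad\Longrightarrow\quad
d(j,F-f)\le A_j+2O_j\ \text{ and }\ \delta_f\le2(A_j+O_j).
\end{equation}

We single out two kinds of facilities in $F$.
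\begin{itemize}
\item A facility $f$ is \emph{free} if $\delta_f\le D(f^*)/R$ for every $f^*\in\eta^{-1}(f)$. This includes the case $\eta^{-1}(f)=\emptyset$.
\item A facility $f$ is \emph{paired} if it is not free and $\eta^{-1}(f)$ has exactly one element. That element is its \emph{partner}, and is also called paired.
\end{itemize}
The test swaps exchange a paired facility for its partner, or a free facility for any facility of $F^*\setminus F$.

\begin{fact}\label{fact:count}
If $m$ facilities of $F^*$ are unpaired, then at least $m/2$ facilities of $F$ are free.
\end{fact}
\begin{proof}
Exactly $m$ facilities of $F$ are unpaired. Each of these that is not free has at least two preimages under $\eta$, all of them unpaired.
\end{proof}

For $j\in N(f)$, put $v^f_j=d(j,F-f)-A_j$ if $f$ is free, and $v^f_j=(d(j,F-f+f^*)-A_j)^+$ if $f$ has partner $f^*$. For other clients put $v^f_j=0$. Call a vector $v\in\R^n_+$ \emph{$s$-local} if every $j$ with $v_j>0$ satisfies
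\begin{equation}\label{eq:local}
v_j\le3O_j+A_j/R,\qquad v_j\le r_{s+3},\qquad A_j+O_j\ge r_{s-2}/2 .
\end{equation}
Say that $f^*\in F^*$ is \emph{near} $s$ if $r_{s-1}\le D(f^*)<r_{s+3}$. Each $f^*$ is near at most four indices.

\begin{lemma}\label{lem:local}
If $f$ is free with $\delta_f\in W_s$, or $f$ is paired and its partner is near $s$, then $v^f$ is $s$-local.
\end{lemma}
\begin{proof}
Let $j\in N(f)$, and suppose first that $f$ is free. Then $v^f_j\le\delta_f<r_{s+1}$. If $\eta(\varphi^*(j))\neq f$, the other two conditions follow from~\eqref{eq:proj} and $\delta_f\ge r_s$. Otherwise they follow from $R\delta_f\le D(\varphi^*(j))\le A_j+O_j$.

Now suppose $f$ has partner $f^*$. Then $v^f_j\le D(f^*)<r_{s+3}$. If $\varphi^*(j)=f^*$, then $v^f_j\le O_j$ and $A_j+O_j\ge D(f^*)\ge r_{s-1}$. Otherwise~\eqref{eq:proj} gives $v^f_j\le2O_j$ and, since $f$ is not free,
\[
A_j+O_j\ge\delta_f/2\ge D(f^*)/(2R)\ge r_{s-2}/2.\qedhere
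\]
\end{proof}

\subsection{Bounding the Potential of a Local Optimum}

Let $X=X(A)$ and $\Lambda=\Psi(A)$. We will show that $\Lambda<1$, so throughout this subsection \emph{assume for a contradiction that $\Lambda\ge1$}. We begin with two estimates for a single scale. In both, the sum may range over any set of clients satisfying the hypothesis.

\begin{claim}\label{cl:theta}
If each $I_j\subseteq[0,\theta_j/2]$ is an interval of length at most $\theta_j/R$, then $\sum_j\mu_i(I_j)\le3(\log R)/R$.
\end{claim}
\begin{proof}
Only clients with $\theta_j/2>r_i$ contribute. Either $r_{i+1}=Rr_i$ or $G(r_i)=RG(r_{i+1})$. So we can cut $(r_i,r_{i+1}]$ into $\log R$ pieces $(x,x']$, each with $x'\le2x$ or $G(x)\le2G(x')$. In both cases~\eqref{eq:G} shows that the clients with $\theta_j/2\in(x,x']$ have $\sum\theta_j\le2G(x')$. Each has $\mu_i(I_j)\le\theta_j/(RG(x'))$, so together they contribute at most $2/R$. In the same way, the clients with $\theta_j/2>r_{i+1}$ contribute at most $1/R$.
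\end{proof}

\begin{claim}\label{cl:relative}
If $\gamma\le1/q$ and $0\le v_j\le\gamma A_j$, then $\sum_j\mu_i([A_j,A_j+v_j])\le60q\gamma\Lambda$.
\end{claim}
\begin{proof}
A contributing client has $r_i/2<A_j<r_{i+1}$. Thus $[\frac{q}{q+1}A_j,A_j]\subseteq W_{i-1}\cup W_i$, where $W_{-1}=\emptyset$ and $X_{-1}=0$. By~\eqref{eq:G}, this interval adds at least $A_j/(e(q+1)G(A_j))$ to $X_{i-1}+X_i$, whereas $\mu_i([A_j,A_j+v_j])\le e\gamma A_j/G(A_j)$. The sum is therefore at most $e^2(q+1)\gamma\,(X_{i-1}+X_i)\le60q\gamma\Lambda$.
\end{proof}

\begin{lemma}[Loss]\label{lem:loss}
If $v$ is $s$-local, then $|X(A+v)-X|_s\le\Lambda/1000$.
\end{lemma}
\begin{proof}
Let $c_i=X_i(A+v)-X_i=\sum_j\mu_i([A_j,A_j+v_j])$. We consider three ranges of $i$.
\begin{itemize}
\item Let $|i-s|\le3$. The clients with $v_j\le2A_j/R$ contribute at most $120q\Lambda/R$, by Claim~\ref{cl:relative}. For the others, \eqref{eq:local} gives $A_j<3RO_j$. Hence $v_j\le6O_j\le\theta_j/R$ and $A_j+v_j\le9RO_j\le\theta_j/2$. By Claim~\ref{cl:theta} they contribute at most $3(\log R)/R$.

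\item Let $i\ge s+4$. A contributing client has $A_j+v_j>r_i$ and $v_j\le R^{s+3-i}r_i$, so $v_j\le2R^{s+3-i}A_j$. Claim~\ref{cl:relative} gives $c_i\le120qR^{s+3-i}\Lambda$.

\item Let $i\le s-4$. A contributing client has $A_j<r_{i+1}\le r_{s-2}/4$, so $O_j\ge r_{s-2}/4\ge A_j$. Hence $\theta_j\ge r_{s-2}$ and $v_j\le4O_j\le\theta_j/R$. By~\eqref{eq:G}, $c_i\le G(r_{s-2})/(RG(r_{i+1}))\le R^{i+2-s}$.
\end{itemize}
Multiply by $4^{|i-s|}$ and sum. Since $\Lambda\ge1$, we get $|c|_s=O((q+\log R)/R)\,\Lambda$ with an absolute implied constant. This is at most $\Lambda/1000$ when $C_0$ is large.
\end{proof}

The \emph{gain} of $f^*\in F^*$ at scale $i$ is $g_i(f^*)=\sum_{j\in N^*(f^*)}\mu_i([O_j,A_j])$, where the interval is empty if $O_j>A_j$. It is at most $X_i$, and it is zero if $f^*\in F$.

\begin{lemma}[Gain]\label{lem:gain}
If $X_i\ge\Lambda/3$, then $\sum_{f^*\text{ near }i}g_i(f^*)\ge\Lambda/4$.
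\end{lemma}
\begin{proof}
By Claim~\ref{cl:theta}, $\sum_j\mu_i([0,2O_j])\le3(\log R)/R$. By Fact~\ref{fact:tail} with $r=r_{i+1}$, at most $5\Lambda G(r_{i+1})/((R-1)r_{i+1})$ clients have $A_j>r_{i+2}$. Each of them adds at most $r_{i+1}/G(r_{i+1})$ to $X_i$, for a total of at most $5\Lambda/(R-1)$.

After discarding these two contributions, at least $\Lambda/4$ of $X_i$ remains when $C_0$ is large. It comes from the intervals $[2O_j,A_j]$ of clients with $2O_j<A_j$ and $r_i<A_j\le r_{i+2}$. For such a client $A_j/2<D(\varphi^*(j))<3A_j/2$, so $\varphi^*(j)$ is near $i$.
\end{proof}

We now count the free facilities. Write $c^f=X(A+v^f)-X$. Fix $s$, and let $i=i(s)$ be given by the Relay Lemma. The vectors $v^f$ have disjoint supports, so a sum of $s$-local ones is $s$-local, and their changes in load add up. Lemma~\ref{lem:loss} gives
\begin{equation}\label{eq:budget}
\sum_{f:\ v^f\text{ is $s$-local}}|c^f|_s\le\Lambda/1000 .
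\end{equation}
After a test swap $(f,f^*)$, every client pays at most $A_j+v^f_j$, and each client of $N^*(f^*)$ pays at most $O_j$. The new loads are therefore at most $X-g_i(f^*)\one_i+c^f$. The swap is not improving, so the Relay Lemma and~\eqref{eq:budget} give
\begin{equation}\label{eq:block}
|c^f|_s\ge4^{|s-i|}g_i(f^*)\qquad\text{whenever $v^f$ is $s$-local.}
\end{equation}
(If $f^*$ is a partner that already lies in $F$, the right side is zero.)

First use this with $i$ in place of $s$, which is allowed since $i(i)=i$. By Lemma~\ref{lem:local}, \eqref{eq:budget} and~\eqref{eq:block}, the paired facilities of $F^*$ near $i$ have total gain at most $\Lambda/1000$ at scale $i$. By Lemma~\ref{lem:gain}, the unpaired ones have total gain at least $\Lambda/5$. Let $m_i$ denote the number of unpaired facilities of $F^*$ near $i$. Then $m_i\ge1$, and one of them has $g_i(f^*)\ge\Lambda/(5m_i)$.

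Next apply~\eqref{eq:block} to this $f^*$ and each free $f$ with $\delta_f\in W_s$. By~\eqref{eq:budget}, there are at most $4^{-|s-i|}m_i/200$ such $f$. Summing over $s$, the number of free facilities is at most
\[
\sum_i\frac{m_i}{200}\sum_s4^{-|s-i|}\le\frac{4m}{200}\cdot\frac53=\frac m{30},
\]
where $m\ge1$ is the number of unpaired facilities of $F^*$. This contradicts Fact~\ref{fact:count}. Hence $\Lambda<1$, and Fact~\ref{fact:tail} yields the following.

\begin{lemma}\label{lem:main}
At a single-swap local optimum of $\Psi$, we have $\sum_j(A_j-r)^+\le5G(r)$ for all $r\ge0$.
\end{lemma}

\subsection{Bounding the Cost of a Local Optimum}

Let $T_\ell(x)$ be the sum of the $\ell$ largest entries of $x$. We use the classical dominance principle: if $x,y\in\R^n_+$ and $T_\ell(x)\le T_\ell(y)$ for all $\ell$, then $\nm x\le\nm y$ for every monotone symmetric norm (see~\cite[Chapter~IV]{Bhatia}).

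Set $\theta_j=0$ for $j>n$. For $m\ge0$, let $\theta^{(m)}\in\R^n$ be the vector whose $j$-th entry is the average of $\theta$ over the $j$-th block of $2^{qm}$ consecutive indices. This vector is non-increasing. Fix $\ell$, and take
\[
r=\max_{m\ge0}\,2^{m+1}\theta_{2^{qm}\ell}.
\]
Then $\ell r\le\sum_m2^{m+1}T_\ell(\theta^{(m)})$. For $m\ge1$ and $2^{q(m-1)}\ell<j\le2^{qm}\ell$ we have $\theta_j\le2^{-m}r$, so $j$ contributes at most $2^{-qm}\theta_j$ to $G(r)$. Hence $G(r)\le\sum_mT_\ell(\theta^{(m)})$. By Lemma~\ref{lem:main},
\[
T_\ell(A)\le\ell r+\sum_j(A_j-r)^+\le T_\ell\Big(7\sum_{m\ge0}2^m\theta^{(m)}\Big).
\]
This holds for every $\ell$, so $\nm A\le7\sum_m2^m\nm{\theta^{(m)}}$.

Either of the following choices of $q$ ensures that $\nm{\theta^{(m)}}\le4^{-m}\nm\theta$.
\begin{itemize}
\item For a symmetric objective of index $p$, take $q=2p$. Padding $\theta$ to length $2^{qm}n$ multiplies its norm by at most $4^{-m}$. Averaging within blocks does not increase the norm, by symmetry and convexity. The result is $\theta^{(m)}$ with each coordinate repeated $2^{qm}$ times.
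\item For any monotone symmetric norm on $\R^n$, take $q=\lceil\log n\rceil+2$. For $m\ge1$, the vector $\theta^{(m)}$ has one nonzero entry, which is at most $2^{-qm}n\theta_1\le4^{-m}\theta_1$.
\end{itemize}
In both cases $\nm A\le14\nm\theta=O(q)\nm o$, and we have proved the upper bound.

\begin{theorem}\label{thm:upper}
Let $o\in\R^n_+$ be nonzero and non-increasing. There is a potential, depending only on $o$, with the following property. On every instance that has a solution of profile at most $o$, every single-swap local optimum $F$ satisfies $\nm{d(F)}\le O(\log(2n))\nm o$ for all monotone symmetric norms. For a symmetric objective of finite index $p$, there is a potential depending only on $o$ and $p$ for which the bound is $O(p)\nm o$. The implied constants are absolute.
\end{theorem}

\section{Bad Examples for Every Potential}\label{sec:lower}

For a vector $x$, let $\#_r(x)$ be the number of its entries that are at least $r$. Let $M$ be a positive integer and let $0<\eps\le1$. Let $o\in\{1,\dots,M\}^n$ and $a\in\{0,\dots,M\}^n$ be non-increasing, with $a\ne0$. Call the pair $(o,a)$ \emph{$\eps$-stable} if
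\begin{equation}\label{eq:stable}
\#_r(o)+\#_r(a+2o)\ge(2+4\eps)\,\#_r(a)\qquad\text{for }r=1,\dots,a_1 .
\end{equation}
We will show that, given enough clients, every potential has a local optimum of profile at least $a$ on some instance with optimal profile $o$.

\paragraph{Intuition for the Condition.}
In our instances, opening a facility lowers some clients from $a_j$ to $o_j$, and closing one raises others from $a_j$ to $a_j+2o_j$. Condition~\eqref{eq:stable} says that, at each threshold, more clients can cross upward than downward. We must arrange the clients so that the search cannot do better than this average by choosing its swap carefully.

\medskip
Fix the swap size $t$. Let $K=\lceil(2Mt/\eps)^{C_1}\rceil$ for a sufficiently large absolute constant $C_1$, and let $k=K^3$. In this section $O(\cdot)$ hides fixed polynomials in $M$, $t$ and $1/\eps$, which do not depend on $K$ or $n$. The index $r$ ranges over $1,\dots,a_1$. We write $h_r=\#_r(a)$, and assume that $(o,a)$ is $\eps$-stable and that every $h_r\ge K^5$.

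\subsection{A Set of Expensive Cost Vectors}

For $A\in\{1,\dots,M\}^n$, define
\[
\zeta_r(A)=\#_r(A)/h_r,\qquad \xi_r(A)=(1+\eps-\zeta_r(A))^+ .
\]
Thus $\xi_r(A)$ measures how close $A$ is to having too few entries at or above $r$. Let $S$ be the set of those $A$ whose sorted version is at least $o$ and for which $\sum_r\xi_r(A)^2\le\eps^2$.

By~\eqref{eq:stable}, $n\ge(1+2\eps)h_r$. So $S$ contains $(M,\dots,M)$, and $\xi_1(A)=0$ for all $A$. Every $A\in S$ has $\zeta_r(A)\ge1$ for all $r$, so its sorted version is at least $a$.

Fix $A\in S$, and write $\zeta=\zeta(A)$ and $\xi=\xi(A)$. Since $S$ is invariant under permutations, we may describe the instance for $A$ with the clients renumbered so that $A$ is non-increasing. The \emph{type} of client $j$ is the pair $(A_j,o_j)$. There are at most $2M$ types, and each consists of consecutive clients. Define vectors $u_j$ and $w_j$, recording upward and downward crossings, by
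\[
u_j(r)=\frac{\one[A_j<r\le A_j+2o_j]}{h_r},\qquad w_j(r)=\frac{\one[o_j<r\le A_j]}{h_r}.
\]
If $\xi_r>0$, then $\zeta_r<1+\eps$. In that case $\sum_jw_j(r)\le2$, and $A\ge a$ and~\eqref{eq:stable} give
\[
\sum_j\big(u_j(r)-w_j(r)\big)=\frac{\#_r(A+2o)+\#_r(o)-2\#_r(A)}{h_r}\ge2\eps .
\]
For each such $r$, scale all the $u_j(r)$ down by a common factor so that this sum is exactly $2\eps$. If $\xi_r=0$, set all $u_j(r)$ to zero. From now on $u_j$ denotes the scaled vector, and $\sum_ju_j(r)\le4$ for every $r$.

\subsection{An Instance for Each Cost Vector}

We partition the clients into $k$ \emph{clusters}, and separately choose $k-1$ disjoint sets of clients called \emph{packets}. Each cluster and each packet lies within one type, and may be empty. A type $\tau$ is split into clusters according to the residue of $j$ modulo an integer $m_\tau\ge K^2$. Consequently,
\begin{equation}\label{eq:spread}
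\text{a cluster contains at most $\lambda K^{-2}+1$ of any $\lambda$ consecutive clients of a type.}
\end{equation}

Call $A$ \emph{safe} if $\sum_r\xi_r^2\le\eps^2/4$. For safe $A$, take $m_\tau=K^2$ and let all packets be empty.

Otherwise let $E=\sum_r\xi_r$, so that $\eps/2<E\le M$. The \emph{loss} of client $j$ is $\ip{\xi}{u_j}$ and its \emph{gain} is $\ip{\xi}{w_j}$. Both depend only on the type, and both are at most $EK^{-5}$. If $B$ is the total gain of all clients, then $B\le2E$ and the total loss is $B+2\eps E$. Put
\[
\pi=\frac{B+\frac32\eps E}{k},\qquad \pi'=\frac{B+\frac12\eps E}{k},
\qquad\text{so that}\qquad \eps EK^{-3}\le\pi\le4EK^{-3}.
\]
\begin{itemize}
\item \emph{Clusters.} For a type of total gain $B_\tau$, take $m_\tau=\lceil B_\tau/\pi'\rceil+K^2$. Each cluster then has gain at most $\pi'+EK^{-5}$. The number of clusters is at most
\[
B/\pi'+2M(K^2+1)\le(1-\eps/5)k+O(K^2)\le k.
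\]

\item \emph{Packets.} Consider a type with $n_\tau$ clients and total loss at least $K^2\pi$. From its first $\lfloor(1-1/K)n_\tau\rfloor$ clients, repeatedly cut off a shortest run of consecutive clients with loss at least $\pi$, for as long as possible. Each run has loss at most $\pi(1+O(K^{-2}))$, and so contains at most a $2K^{-2}$ fraction of its type. The number of runs, over all these types, is at least
\[
(1-O(1/K))\frac{B+2\eps E}{\pi}-2MK^2\ge(1-O(1/K))(1+\eps/7)k-O(K^2)\ge k .
\]
Keep any $k-1$ of them as the packets.
\end{itemize}
In both the safe and the unsafe case, add empty clusters to reach exactly $k$.

The instance has $2k$ candidate facilities. The set $F^*$ has one for each cluster. The set $F$ has one for each packet, and one more, the \emph{hub}, for all the clients outside the packets. Join client $j$ to its facility in $F^*$ by an edge of length $o_j$, and to its facility in $F$ by an edge of length $A_j$. The metric is the shortest-path distance truncated at $M$, with disconnected pairs at distance $M$.

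\begin{fact}\label{fact:metric}
Let $f$ be a facility not adjacent to client $j$. Then $d(j,f)\ge\min\{M,A_j+2\}$, and $d(j,f)\ge\min\{M,A_j+2o_j\}$ if $j$ is in a packet. Moreover $d(F)=A$ and $d(F^*)=o$, and no facility is closer to $j$ than $o_j$.
\end{fact}
\begin{proof}
A simple path from $j$ to $f$ has at least three edges. If it starts toward $F^*$, its first three edges have total length $A_j+2o_j$, since a cluster has a single type. If it starts toward $F$, they have total length $A_j+A_{j'}+o_{j'}\ge A_j+2$ for some client $j'$. When $j$ is in a packet, $j'$ has the same type, and this length is $2A_j+o_j\ge A_j+2o_j$. The same bounds apply to indirect paths to the two neighbors of $j$. The last sentence follows because $o_j\le A_j\le M$.
\end{proof}

\subsection{Analyzing the $t$-Swaps}

\begin{lemma}\label{lem:closed}
Every solution obtained from $F$ by swapping at most $t$ facilities has its cost vector in $S$.
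\end{lemma}
\begin{proof}
Suppose the swap closes $s$ facilities of $F$ and opens $s$ of $F^*$, where $1\le s\le t$. Let $A'$ be the new cost vector, and write $\zeta'=\zeta(A')$ and $\xi'=\xi(A')$. The entries of $A'$ are integers with $o_j\le A'_j\le M$, so it remains to bound $\sum_r(\xi'_r)^2$.

Call a client \emph{served} if the facility of its cluster is opened. By Fact~\ref{fact:metric}, only served clients can get closer. Let $V$ be the sum of $w_j$ over the served clients. Then $\zeta'\ge\zeta-V$, and~\eqref{eq:spread} gives $V_r\le t(\zeta_rK^{-2}+K^{-5})$. Since $\zeta_r\ge1+\eps-\xi_r$, it follows that
\begin{equation}\label{eq:small}
\xi'_r\le\xi_r+O(K^{-2})\qquad\text{for all }r.
\end{equation}
This proves the lemma when $A$ is safe. Assume now that it is not. For each closed facility $f$ we find a vector $U^f\ge0$ with
\begin{equation}\label{eq:U}
\ip{\xi}{U^f}\ge\pi-O(K^{-5}),\qquad \max_rU^f_r=O(K^{-2}),
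\end{equation}
such that the unserved clients of $f$ raise $\zeta$ by at least $U^f$.
\begin{itemize}
\item If $f$ belongs to a packet, let $U^f$ be the sum of $u_j$ over the unserved clients of the packet. These clients raise $\zeta$ by at least $U^f$, by Fact~\ref{fact:metric} and since all thresholds are at most $M$. By~\eqref{eq:spread}, their loss is at least $(1-tK^{-2})\pi-tEK^{-5}$. The packet is at most a $2K^{-2}$ fraction of its type, so $U^f_r\le8K^{-2}$.

\item Suppose $f$ is the hub. Since $\xi_1=0$ and $\max_r\xi_r\ge E/M$, some $r\ge2$ has $\xi_r-\xi_{r-1}\ge E/M^2$. The number of clients with $A_j=r-1$ is
\[
h_{r-1}\zeta_{r-1}-h_r\zeta_r\ge h_r(\zeta_{r-1}-\zeta_r)\ge h_rE/M^2 .
\]
The last $\lceil n_\tau/K\rceil$ clients of every type $\tau$ belong to the hub. By~\eqref{eq:spread}, the number of unserved hub clients with $A_j=r-1$ is therefore at least
\[
(1-tK^{-2})\frac{h_rE}{M^2K}-2Mt\ \ge\ 4M^2K^{-3}h_r\ \ge\ \frac{\pi}{\xi_r}\,h_r .
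\]
All of them now pay at least $r$. So we may take $U^f=(\pi/\xi_r)\one_r$.
\end{itemize}
Let $U=\sum_fU^f$, so that $\zeta'\ge\zeta+U-V$. By~\eqref{eq:U} and the bound on the gain of a cluster,
\[
\ip{\xi}{U-V}\ge s\big(\pi-\pi'-O(K^{-5})\big)\ge\tfrac12\eps^2K^{-3}-O(K^{-5}).
\]
If $\xi_r>0$, then $\xi'_r\le|\xi_r-U_r+V_r|$, and both $U_r$ and $V_r$ are $O(K^{-2})$. If $\xi_r=0$, then $\xi'_r=O(K^{-2})$ by~\eqref{eq:small}. Hence
\[
\sum_r(\xi'_r)^2\le\sum_r\xi_r^2-2\ip{\xi}{U-V}+O(K^{-4})\le\eps^2-\eps^2K^{-3}+O(K^{-4})\le\eps^2.\qedhere
\]
\end{proof}

Given any potential, choose $A$ to minimize it over the finite, nonempty set $S$. By Lemma~\ref{lem:closed}, the solution $F$ in the instance for $A$ has no improving swap. This proves the following.

\begin{theorem}\label{thm:trap}
Let $(o,a)$ be an $\eps$-stable pair with entries at most $M$. Let $t\ge1$ and $K=\lceil(2Mt/\eps)^{C_1}\rceil$, and suppose that $\#_{a_1}(a)\ge K^5$. For every function $\Psi:\R^n_+\to\R$ there is an instance with $n$ clients and $k=K^3$ in which
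\begin{enumerate}
\item some solution has profile $o$ and minimizes the cost of every client simultaneously, and
\item some $t$-swap local optimum of $\Psi$ has profile at least $a$.
\end{enumerate}
\end{theorem}

The values $n,k,t,o$ are fixed before $\Psi$ is. So under these hypotheses every rule has locality gap at least $\nm a/\nm o$.

\section{Tight Bounds on the Locality Gap}\label{sec:tight}

\subsection{The $\ell_p$-Norm}

We use an optimal profile that spreads its cost evenly over many scales. Fix $t$, a real $p\ge1$, and $1<\alpha<\alpha_p$. The function $\alpha^{-p}+(1+2/\alpha)^p$ is decreasing, so $1+(\alpha+2)^p>2\alpha^p$. For integers $M$ and $n$, let
\[
y_j=(n/j)^{1/p},\qquad o_j=\min\{M,\lceil y_j\rceil\},\qquad a_j=\min\{M,\lfloor(\alpha y_j-\alpha-2)^+\rfloor\}.
\]
Let $1\le r\le M$ be an integer, and put $\rho=r+\alpha+2$. Then
\[
a_j\ge r\iff y_j\ge\frac\rho\alpha,\qquad
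y_j\ge\rho\implies o_j\ge r,\qquad
y_j\ge\frac{\rho}{\alpha+2}\implies a_j+2o_j\ge r.
\]
The last implication is clear if $a_j$ or $o_j$ equals $M$. Otherwise $a_j+2o_j$ is an integer greater than $(\alpha+2)(y_j-1)-1\ge r-1$.

For $y\ge1$, exactly $\lfloor ny^{-p}\rfloor$ indices have $y_j\ge y$. Therefore
\[
\#_r(a)=\lfloor n\alpha^p\rho^{-p}\rfloor,\qquad
\#_r(o)+\#_r(a+2o)\ge n\big(1+(\alpha+2)^p\big)\rho^{-p}-2 .
\]
So there is an $\eps=\eps(\alpha,p)>0$ such that, for every $M$, Theorem~\ref{thm:trap} applies once $n$ is large. As $n\to\infty$, the normalized norms satisfy
\begin{align*}
\nm a_p^p&\to\sum_{r=1}^M\big(r^p-(r-1)^p\big)\frac{\alpha^p}{(r+\alpha+2)^p},&
\nm o_p^p&\to1+\sum_{r=2}^M\frac{r^p-(r-1)^p}{(r-1)^p}.
\end{align*}
As $M\to\infty$, these limits are asymptotic to $\alpha^pp\ln M$ and $p\ln M$. Hence $\gap_t\ge\alpha$.

For the other direction, Gupta and Tangwongsan~\cite[Section~3.2]{GT} proved that the approximation ratio $\alpha$ of any $t$-swap local optimum of the $\ell_p$-norm itself satisfies
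\[
1-(2+1/t)\alpha^p+(1+1/t)(\alpha+2)^p\ge0 .
\]
The largest such $\alpha$ tends to $\alpha_p$ as $t\to\infty$. Together these give an exact answer.

\begin{theorem}\label{thm:lp}
For the $\ell_p$-norm with $1\le p<\infty$, we have $\gap_t\ge\alpha_p$ for every $t$, and $\lim_{t\to\infty}\gap_t=\alpha_p$. In particular, for any fixed swap size, no rule for choosing a potential of the cost vector has locality gap below $3$ for $k$-median, or below $25$ for the sum of squared distances.
\end{theorem}

\subsection{General Symmetric Objectives}

Let $o$ be a non-increasing vector of $n$ positive integers, and set $o_j=0$ for $j>n$. For an integer $L\ge1$, define
\begin{equation}\label{eq:a}
a_j=2\sum_{i=1}^Lo_{4^ij}\qquad(j=1,\dots,n).
\end{equation}

\begin{lemma}\label{lem:stable}
The pair $(o,a)$ is $\frac12$-stable, with $M=2Lo_1$, provided $a\neq0$.
\end{lemma}
\begin{proof}
We have $a_{\lceil j/4\rceil}\le2\sum_{i=0}^{L-1}o_{4^ij}\le a_j+2o_j$. Also $a_j=0$ for $j>n/4$. Hence $\#_r(a+2o)\ge4\#_r(a)$ for every $r\ge1$.
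\end{proof}

\begin{theorem}\label{thm:index}
There is an absolute constant $C$ such that, for every symmetric objective of finite index $p$ and every $t\ge1$,
\[
p/4\le\gap_t\le Cp .
\]
If the index is infinite, then $\gap_t=\infty$ for every $t$.
\end{theorem}
\begin{proof}
A $t$-swap local optimum is also a single-swap local optimum, so Theorem~\ref{thm:upper} gives the upper bound.

Suppose the index exceeds $2L$, where $L\ge1$. Then some $x\ge0$ has $\nm{\bar x}>\nm x/2$, where $\bar x$ is $x$ padded with zeros to $4^L$ times its length. By continuity, scaling and symmetry, we may assume that $x$ is a non-increasing vector of positive integers. Let $o$ be $x$ with each coordinate repeated $4^Lb$ times, and define $a$ by~\eqref{eq:a}. The first $b$ entries of $a$ equal $M=2Lx_1$, which does not depend on $b$. So Theorem~\ref{thm:trap} applies for large $b$.

Now $a_j\ge2L\,o_{4^Lj}$, and the vector $(o_{4^Lj})_{j=1}^n$ is $\bar x$ with each coordinate repeated $b$ times. Thus $\nm a\ge2L\nm{\bar x}>L\nm o$, and $\gap_t\ge L$. If the index is infinite, this holds for every $L$. Otherwise it gives $\gap_t\ge\max\{1,\lfloor(p-1)/2\rfloor\}\ge p/4$.
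\end{proof}

The index is usually easy to compute. View the sorted version of $x$ as a step function $x^*$ on $(0,1]$. For $p\ge1$, consider the ordered median objective and the weak $\ell_p$-norm
\[
\int_0^1x^*(u)\,u^{1/p-1}\,du\qquad\text{and}\qquad\sup_{0<u\le1}u^{1/p-1}\int_0^ux^*(v)\,dv .
\]
Padding to $m$ times the length multiplies each by $m^{-1/p}$, so both have $\gap_t=\Theta(p)$. Next consider $\frac1\beta\int_0^\beta x^*(u)\,du$, the average cost of the worst $\beta$ fraction of the clients. Padding by a factor $m\ge2/\beta$ leaves at most half the mean of $x$, and constant vectors show that no smaller factor halves the norm. The index is $\lceil\log(2/\beta)\rceil$, and so $\gap_t=\Theta(\log(2/\beta))$.

\subsection{$k$-Center}

The $\ell_\infty$-norm has infinite index, so we measure its gap in terms of $n$. Take $o=(1,\dots,1)\in\R^n$ and $L=\lfloor\frac14\log n\rfloor$ in~\eqref{eq:a}. Then $a_1=M=2L$ and $\#_{a_1}(a)=\lfloor n/4^L\rfloor\ge\lfloor\sqrt n\rfloor$. Let $c=1/(20C_1)$. If $t\le n^c$, then $K^5\le n^{1/4}(\log n)^{O(1)}$, so Theorem~\ref{thm:trap} applies for large $n$. Thus guiding the search by the $\ell_{\log n}$-norm, as in~\cite{GT}, is optimal in this model up to a constant factor.

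\begin{theorem}\label{thm:center}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le t\le n^c$. For $k$-center with a given set of candidate facilities, and every rule for choosing a potential of the cost vector, some instance with $n$ clients has a $t$-swap local optimum of cost at least $\frac12\log n-2$ times the optimum.
\end{theorem}

\end{document}
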